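# Limits of variable selection from marginal distributions in finite mixture regression models

Claude

*Autonomous unpublished manuscript*

**Abstract** The minimum Hellinger distance method of Tang and Karunamuni (2018) selects variables in finite mixture regression models from the marginal distributions of the response and the covariates, without using their pairing. We study how far any method of this kind can be extended to high dimensions. The model has $p$ bounded covariates and a fixed number of normal components, whose weights and scales lie in fixed ranges. Each component has exactly $d$ nonzero coefficients, of unknown sign and bounded away from zero and infinity. We find an explicit quantity $\Lambda(d,p)$ that governs both sample size and robustness for large $p$. Under every covariate distribution, uniformly consistent selection needs $e^{c\Lambda}$ observations, and a contamination fraction $e^{-c\Lambda}$ prevents it at every sample size. If $\log(p/d)\gtrsim\sqrt d$, or if the coefficients come from a fixed finite set, we construct a covariate distribution under which a sparsity-constrained Hellinger estimator attains both bounds up to the constant in the exponent. In particular, when $p$ is a power of the sample size $n$, the largest sparsity that can be handled is of order $(\log n)^2$.

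**Keywords** Finite mixture regression models · Variable selection · Minimum-distance methods · Unlinked regression · Minimax lower bounds

## 1 Introduction

We study variable selection in the finite mixture regression (FMR) model with conditional density

$$f_\theta(y|x)=\sum_{j=1}^J\alpha_j\,\phi_{\gamma_j}(y-x^T\beta_j),\qquad x\in\mathbb R^p,\tag{1}$$

where $\phi_\gamma$ is the $N(0,\gamma^2)$ density and $\theta=(\alpha_j,\beta_j,\gamma_j)_{j\le J}$. Penalized likelihood methods for this problem were developed by Khalili and Chen (2007), and for growing $p$ by Städler et al. (2010) and Khalili and Lin (2013).

To obtain robustness, Tang and Karunamuni (2018) penalized the Hellinger criterion $\|f_{\theta,n}^{1/2}-\hat f_n^{1/2}\|^2$, where $\|\cdot\|$ is the $L_2$-norm and

$$f_{\theta,n}(y)=\frac1n\sum_{i=1}^nf_\theta(y|X_i),\qquad \hat f_n(y)=\frac1{nh_n}\sum_{i=1}^nK\Big(\frac{y-Y_i}{h_n}\Big).\tag{2}$$

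For fixed $p$, under identifiability and regularity conditions, they obtained the oracle property and a lower bound on the breakdown point that does not involve $p$. They reported that the method performs poorly when $p>n$, and asked for high-dimensional versions of their results.

The functions in (2) do not change when the responses are permuted while the covariates stay in place. Their estimator therefore belongs to the theory of unlinked, or shuffled, regression. In that theory, Azadkia and Balabdaoui (2024) treat estimation in fixed dimension, and Balabdaoui et al. (2025) study identifiability. Hsu et al. (2017) bound the necessary signal-to-noise ratio for normal and uniform covariates. For sparse models with normal covariates, Zhang and Li (2023) show that joint recovery of the support and the permutation needs a signal-to-noise ratio polynomial in $n$.

The closest work is that of Gong et al. (2026), on standard normal covariates and a coefficient vector of unit length. For growing $p=o(\log n/\log\log n)$, they locate the threshold for consistent estimation at a noise variance of order $1/(p\log p)$. They also give a detection threshold for sparse vectors. With normal covariates, however, the marginal law of the response says nothing about which variables are active. These results leave open what a favorable covariate distribution could achieve, and that is what determines the scope of (2).

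In this paper we optimize over all covariate distributions on $[-1,1]^p$ and all procedures that ignore the pairing. The noise level is fixed, and each component has $d$ nonzero coefficients of constant order. Write $H=\log(p/d)$. The answer is governed by a quantity

$$\Lambda\asymp\begin{cases}d^{1/4}H^{1/2},&H\le d^{3/2},\\ H^{2/3},&d^{3/2}\le H\le d^3,\\ \{dH\log(1+H/d^3)\}^{1/2},&H\ge d^3.\end{cases}\tag{3}$$

If $H\gtrsim\sqrt d$, or if the coefficients come from a fixed finite set, the smallest sample size that permits selection is $e^{\Theta(\Lambda)}$ and the largest tolerable contamination is $e^{-\Theta(\Lambda)}$. The lower bounds need neither condition. Thus selection with $p>n$ is possible from the criterion (2), but only for very sparse models. To our knowledge, neither the bounds over all designs nor a design attaining them was previously available.

The lower bound uses the broken-sample identity of Bai and Hsing (2005) and Jiao et al. (2025). It also uses local moment matching for normal mixtures (Zhang 2009; Ma et al. 2024). Combining a covering with the approximate independence of a shuffled sample is an idea from the noisy permutation channel (Tang and Polyanskiy 2023; Han and Niles-Weed 2024). The upper bound is a random coding argument. It borrows the isolation of single coordinates from group testing (Du and Hwang 2000), and the random selection of an invertible submatrix from Bourgain and Tzafriri (1987). Its main new ingredient is a perturbation of the design that cancels a competing model exactly while retaining, in order, all degrees of freedom of the marginal density.

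Section 2 states the limits on selection and estimation, and Sect. 3 treats contamination. Section 4 describes the design, and Sect. 5 lists what remains open. Proofs are in the Appendix.

## 2 Limits of variable selection

Fix $J\ge1$, $\alpha_*\in(0,1/J]$, $0<\gamma_*\le\gamma^*$, and a nonempty compact set $\mathcal B\subset(0,\infty)$ with minimum $b$ and maximum $B$. We assume throughout that $p\ge2Jd$. Let $\Theta$ consist of all $\theta$ such that

(a) $\sum_j\alpha_j=1$, $\alpha_j\ge\alpha_*$ and $\gamma_j\in[\gamma_*,\gamma^*]$;

(b) each $\beta_j$ has exactly $d$ nonzero entries, whose absolute values lie in $\mathcal B$.

Components need not be separated, and their supports may overlap or coincide. The target is the set of supports

$$\mathcal S(\theta)=\{\operatorname{supp}\beta_1,\dots,\operatorname{supp}\beta_J\}.$$

A *design* is a probability measure $\eta$ on $[-1,1]^p$. Let $P_{\theta,\eta}$ be the law of $(X,Y)$, and let $f_{\theta,\eta}=\int f_\theta(\cdot|x)\,d\eta(x)$ be the marginal density of $Y$. The data are $n$ independent pairs.

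A procedure is *unlinked* if it uses the data only through the empirical distribution of the $X_i$ and that of the $Y_i$. It may be randomized, and it may know $\eta$ and $\Theta$. The estimator (9) of Tang and Karunamuni (2018) is unlinked for any penalty, kernel and tuning parameters chosen without the pairing. The variant in their simulations that starts from a least-absolute-deviation fit uses the pairs and is not covered.

The letters $c,C,p_0,\ell_0$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the fixed quantities above and on the kernel $K$. For $\ell>0$ put

$$R(\ell)=\min\{d,\sqrt{d\ell}\},\qquad D(\ell)=\frac{\ell}{\log\{1+\sqrt\ell/R(\ell)\}}.$$

Since $\sqrt\ell/R(\ell)=\max\{\sqrt\ell/d,\,d^{-1/2}\}$, concavity of the logarithm gives, for $A\ge1$,

$$A^{1/2}D(\ell)\le D(A\ell)\le AD(\ell),\qquad R(\ell)\sqrt\ell\le D(\ell)\le\frac{\ell\sqrt d}{\log2}.\tag{4}$$

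We define $\Lambda=\Lambda(d,p)$ as the unique solution of

$$\Lambda D(\Lambda)=dH.\tag{5}$$

Each expression in (3) satisfies (5) up to an absolute factor in its stated range, so (3) follows from (4). Also, by (4) and $H\ge\log2$,

$$\Lambda^2\ge(\log2)\sqrt d\,H,\qquad d\le C\Lambda^4,\qquad H\le C\Lambda^2.\tag{6}$$

In particular, $\Lambda\to\infty$ as $p\to\infty$, uniformly in $d$.

**Theorem 1** *Let $p\ge p_0$ and $n\le e^{c\Lambda}$. For every design $\eta$ and every unlinked procedure $\hat{\mathcal S}$,*

$$\sup_{\theta\in\Theta}P_{\theta,\eta}^n\{\hat{\mathcal S}\ne\mathcal S(\theta)\}\ge1-e^{-c\Lambda}.$$

For the converse, put $\bar\Lambda=\Lambda$ if $\mathcal B$ is finite, and $\bar\Lambda=\Lambda+\sqrt d$ otherwise. By (6), $\bar\Lambda\asymp\Lambda$ whenever $H\gtrsim\sqrt d$. We write $\mathrm{TV}$ for total variation distance.

**Theorem 2** *Let $p\ge p_0$. For every design $\eta_0$ there is a design $\eta$ with $\mathrm{TV}(\eta,\eta_0)\le e^{-\bar\Lambda}$ such that*

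$$\|f_{\theta,\eta}-f_{\theta',\eta}\|_1\ge e^{-C\bar\Lambda}\qquad\text{for all }\theta,\theta'\in\Theta\text{ with }\mathcal S(\theta)\ne\mathcal S(\theta').\tag{7}$$

Let $K$ be a bounded symmetric density with compact support, and let $h_n=n^{-2/5}$. Replacing the penalty by the constraint $\theta\in\Theta$, let $\hat\theta$ be any solution of

$$\hat\theta\in\arg\min_{\theta\in\Theta}\big\|f_{\theta,n}^{1/2}-\hat f_n^{1/2}\big\|.\tag{8}$$

**Theorem 3** *Let $p\ge p_0$ and let $\eta$ be a design given by Theorem 2. If $n\ge e^{C\bar\Lambda}$, then*

$$\sup_{\theta\in\Theta}P_{\theta,\eta}^n\{\mathcal S(\hat\theta)\ne\mathcal S(\theta)\}\le e^{-\bar\Lambda}.$$

These results determine the largest dimension that a given sample can support. Put $L=\log n$ and $\Psi=LD(L)/d$. Its order is as follows.

| Sparsity | Order of $\Psi$ |
|---|---|
| $d\le\sqrt L$ | $L^2/\{d\log(1+\sqrt L/d)\}$ |
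| $\sqrt L\le d\le L$ | $L^{3/2}$ |
| $d\ge L$ | $L^2/\sqrt d$ |

**Corollary 1** *Let $n,p\to\infty$. Suppose that $\mathcal B$ is finite, or that $p\ge n^\kappa$ for a fixed $\kappa>0$, on which the constants may depend.*

(i) *If $\log(p/d)\le c\Psi$, there are designs under which (8) is selection consistent uniformly over $\Theta$.*

(ii) *If $\log(p/d)\ge C\Psi$, the worst-case error probability of every unlinked procedure tends to one under every sequence of designs.*

*Remark 1* If $p$ is a power of $n$, the critical sparsity is of order $(\log n)^2$. If $d$ is fixed, the critical value of $\log p$ is of order $(\log n)^2/\log\log n$. In the middle row of the table, its order does not depend on $d$. If $\mathcal B$ is finite and $p=2Jd$, the critical sparsity is of order $(\log n)^4$.

*Remark 2* Equation (5) has a simple interpretation. For suitable signs, $X^T\beta_j$ lies in an interval of length $O(R(\ell))$, except with probability $e^{-\ell}$. At precision $e^{-\ell}$, a normal mixture over such an interval has about $D(\ell)$ degrees of freedom; this is the approximation rate of Ma et al. (2024). Each degree of freedom carries about $\ell$ nats, and the supports require about $dH$ nats.

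*Remark 3* Independent uniform covariates, which appear in the simulations of Tang and Karunamuni (2018), are exchangeable. For such a design $\eta_0$, a common permutation of the coordinates of the $\beta_j$ leaves $f_{\theta,\eta_0}$ unchanged, so the supports are not identified by the marginal density; see also Balabdaoui et al. (2025). Theorem 2 repairs this by moving mass at most $e^{-\bar\Lambda}$. By (6), every $2d\times2d$ submatrix of the covariance matrix changes by $o(1)$ in operator norm.

The second part of the oracle property is root-$n$ estimation on the true support. Once $d$ exceeds a multiple of $(\log n)^2$, no polynomial rate holds uniformly, whatever the value of $p$.

**Theorem 4** *Let $\mathcal B=[b,B]$ with $b<B$, and let $\kappa>0$. Let $\Theta'\subset\Theta$ consist of the parameters for which $\beta_1,\dots,\beta_J$ have prescribed disjoint supports. If $n\ge C_\kappa$ and $d\ge C_\kappa(\log n)^2$, then for every design $\eta$ and every unlinked estimator $\hat\beta_1$,*

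$$\inf_{\theta\in\Theta'}P^n_{\theta,\eta}\big\{\|\hat\beta_1-\beta_1\|_\infty\le n^{-\kappa}\big\}\le 3/n.$$

## 3 Robustness properties

For one normal component, Tang and Karunamuni (2018) give the asymptotic lower bound $1/4$ on the breakdown point, for every $p$. Breakdown in that sense means that the estimate diverges. We show that the selected variables can be wrong under far less contamination.

Let $\mathcal P_\varepsilon(\theta,\eta)$ be the set of laws $P$ of $(X,Y)$ with $\mathrm{TV}(P,P_{\theta,\eta})\le\varepsilon$. For a procedure $\hat{\mathcal S}$, define

$$r(\hat{\mathcal S};n,\varepsilon,\eta)=\sup_{\theta\in\Theta}\ \sup_{P\in\mathcal P_\varepsilon(\theta,\eta)}P^n\{\hat{\mathcal S}\ne\mathcal S(\theta)\}.$$

**Theorem 5** *Let $p\ge p_0$.*

(i) *If $\varepsilon\ge e^{-c\Lambda}$, then $r(\hat{\mathcal S};n,\varepsilon,\eta)\ge1-e^{-c\Lambda}$ for every $n\ge1$, every design $\eta$ and every unlinked procedure. This remains true if only the responses are contaminated.*

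(ii) *If $\eta$ is given by Theorem 2, $\varepsilon\le e^{-C\bar\Lambda}$ and $n\ge e^{C\bar\Lambda}$, then $r(\mathcal S(\hat\theta);n,\varepsilon,\eta)\le e^{-\bar\Lambda}$.*

*Remark 4* For fixed $d$, the best tolerable contamination is $\exp\{-\Theta(\sqrt{\log p\,\log\log p})\}$. If $\mathcal B$ is finite and $p=2Jd$, it is $\exp\{-\Theta(p^{1/4})\}$.

*Remark 5* Part (i) does not follow from closeness of marginal densities alone. The two empirical distributions come from the same units, and their dependence is informative; the procedures of Gong et al. (2026) rely on it. The proof uses the contamination both to equalize the marginal densities and to bound this extra information uniformly in $n$.

## 4 Construction of the design

Let $\ell\ge\max(\Lambda,\ell_0)$ be an integer. Write $R=R(\ell)$, $D=D(\ell)$ and $M=\lceil D\rceil\le2D$. For a signed measure $\nu$, let $\hat\nu(\xi)=\int e^{i\xi^Tx}d\nu(x)$, let $|\nu|$ be its variation measure, and let $\|\nu\|$ be the total mass of $|\nu|$.

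*Step 1.* Put $F(t)=\{\sin(t/4)/(t/4)\}^2$. For $r=1,\dots,M$, define

$$\psi_r(t)=\begin{cases}\tfrac12\{F(t-4\pi r)+F(t+4\pi r)\},&d\ge\sqrt\ell,\\[2pt] \sin^{2r}\{t/(4M)\},&d<\sqrt\ell.\end{cases}$$

Each $\psi_r$ is nonnegative. It is the Fourier transform of a real signed measure on $[-1/2,1/2]$ of norm at most one. In the first case, this measure is the triangular density multiplied by $\cos(4\pi rx)$. In the second, it is the $r$-fold convolution of $\frac12\delta_0-\frac14\delta_{1/(2M)}-\frac14\delta_{-1/(2M)}$.

*Step 2.* A *probe* is a random array $U=(u,v_1,\dots,v_J)$ of $p$-vectors with independent entries. The entries of $u$ are uniform signs, and those of each $v_i$ are Bernoulli with mean $1/(2Jd)$. Define $\nu_{U,r}$ by

$$\hat\nu_{U,r}(\xi)=\psi_r(u^T\xi)\prod_{i=1}^J\sin^2(v_i^T\xi/\ell).\tag{9}$$

This is the convolution of a measure on the segment $[-u/2,u/2]$ with $J$ measures on the sets $\{0,\pm2v_i/\ell\}$. For $\ell\ge4J$, it is a real signed measure on $[-1,1]^p$ with total mass zero and norm at most one.

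*Step 3.* Put $N=\lceil(24e)^\ell(2eJd)^J\rceil$ and $w=e^{-\ell}/(NM)$. Draw independent probes $U_1,\dots,U_N$ and, independently of them, independent variables $z_{s,r}$ uniform on $[-1,1]$. Set

$$\eta=(1-\tau)\eta_0+w\sum_{s=1}^N\sum_{r=1}^M\big(|\nu_{U_s,r}|+z_{s,r}\,\nu_{U_s,r}\big),\qquad\tau=w\sum_{s,r}\|\nu_{U_s,r}\|.\tag{10}$$

Every realization is a design, and $\mathrm{TV}(\eta,\eta_0)\le\tau\le e^{-\ell}$.

The two factors in (9) have separate roles. Given two models with different supports, the sine factors of a suitable probe vanish at every component of one of them. The remaining terms are all nonnegative and cannot cancel, even when the weights and scales are unknown. The vector $u$ spreads a remaining component over an interval of length of order $R$, so that the $\psi_r$ move the marginal density in at least $cD$ independent directions.

## 5 Concluding remarks

In model (1) with the class $\Theta$, a method that ignores the pairing cannot be uniformly selection consistent for $p\ge n$ once $d$ exceeds a multiple of $(\log n)^2$. It also cannot tolerate a fixed contamination fraction as $p$ grows. No choice of penalty or distance removes these limits, so an extension beyond them must use the pairs.

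Our bounds do not identify the constants in the exponents. They also leave a gap when $\mathcal B$ is infinite and $H=o(\sqrt d)$. In that case, the logarithm of the required sample size is only shown to lie between constant multiples of $d^{1/4}H^{1/2}$ and $\sqrt d$. The construction assumes a known common sparsity, and we make no claim about the cost of computing (8).

## Appendix

We write $R$ and $D$ for $R(\ell)$ and $D(\ell)$. For $\ell\ge1$, (4) gives $D\ge R\sqrt\ell\ge1$. Constants in the lemmas do not depend on $\ell$. In Lemmas 1 and 3, $\gamma=\gamma_*$ and $a=2BR$.

**Lemma 1** *Let $\ell\ge\ell_0$ and $d\le e^\ell$. The probability measures on $[-a,a]$ can be divided into at most $e^{C\ell D}$ classes such that any finite collection $\{\mu_i\}$ from one class satisfies*

$$\int\max_i(\phi_\gamma*\mu_i)\le1+e^{-\ell}.$$

*Proof* Put $s=\max(1,\sqrt\ell/R)$. Divide $[-a,a]$ into $m=\lceil R/\sqrt\ell\rceil\le d$ equal intervals $I$, with midpoints $t_I$ and half-length $\rho\le2B\sqrt\ell/s$. For a large constant $A$, let $q=\lceil A\ell/\log(1+s)\rceil$.

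Divide $[-1,1]$ into cells of length at most $e^{-A\ell}$. Classify $\mu$ by the cells that contain the $mq$ numbers

$$\int_I\{(t-t_I)/\rho\}^k\,d\mu(t),\qquad0\le k<q.$$

If $R\le\sqrt\ell$, then $m=1$ and $q=\lceil AD\rceil$. Otherwise $mq\le CR\sqrt\ell\le CD$. Hence there are at most $e^{C\ell D}$ classes.

Fourier inversion gives $\|\phi_\gamma^{(k)}\|_\infty\le\gamma^{-k-1}\sqrt{k!}$. The Cauchy–Schwarz inequality gives $\sum_kx^k/\sqrt{k!}\le\sqrt2\,e^{x^2}$. By a Taylor expansion on each interval, two measures in one class therefore satisfy

$$\gamma\,\|\phi_\gamma*(\mu-\mu')\|_\infty\le\sqrt2\,m\,e^{-A\ell}e^{\rho^2/\gamma^2}+2\Big(\frac{e\rho^2}{\gamma^2q}\Big)^{q/2}.$$

For large $A$,

$$\frac{e\rho^2}{\gamma^2q}\le\frac{4eB^2\log(1+s)}{\gamma^2As^2}\le\frac1{1+s},$$

so the last term is at most $2e^{-A\ell/2}$. Since $m\le e^\ell$ and $\rho^2\le4B^2\ell$, we can fix $A$ so that $\|\phi_\gamma*(\mu-\mu')\|_\infty\le e^{-4\ell}$.

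Let $a'=a+2\gamma\sqrt\ell\le Ce^\ell$. For $|y|>a'$, every density in question is at most $\phi_\gamma(|y|-a)$. The integral of the maximum is thus at most $1+2a'e^{-4\ell}+e^{-2\ell}$, which is at most $1+e^{-\ell}$ for $\ell\ge\ell_0$. □

The next lemma is due to Bai and Hsing (2005). For general sample spaces, it is Theorem 1 of Jiao et al. (2025) with equal sample sizes.

**Lemma 2** *Let $P$ have marginals $\eta$ and $f$, and a square-integrable density $k$ with respect to $\eta\otimes f$. Let $1=\lambda_0\ge\lambda_1\ge\cdots$ be the singular values of the operator with kernel $k$. Draw $n$ independent pairs from $P$ and permute the responses uniformly at random. The resulting law has a density $W$ with respect to $Q=\eta^n\otimes f^n$, and $E_QW^2$ is the coefficient of $z^n$ in $\prod_{i\ge0}(1-z\lambda_i^2)^{-1}$. In particular, if $\lambda_1<1$, then*

$$E_QW^2\le\prod_{i\ge1}(1-\lambda_i^2)^{-1}\qquad\text{for every }n.$$

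Given $\eta$ and $\ell\ge1$, call $\theta\in\Theta$ *balanced* if, for every $j$,

$$\gamma_j=\gamma_*\qquad\text{and}\qquad\eta\{x:|x^T\beta_j|>a\}\le e^{-\ell}.$$

Any $\theta$ with all $\gamma_j=\gamma_*$ can be made balanced by changing signs of coefficients. If $R=d$, there is nothing to prove. Otherwise, with independent random signs, Hoeffding's inequality bounds the probability of $|x^T\beta_j|>a$ by $2e^{-2\ell}\le e^{-\ell}$ for each $x$. Averaging over $\eta$ yields a suitable choice of signs.

**Lemma 3** *Let $\ell\ge\ell_0$ and $d\le e^\ell$. Let $\Theta_0$ be a nonempty finite set of balanced parameters. There are a nonempty $\Theta_1\subset\Theta_0$ and laws $\tilde P_\theta$, $\theta\in\Theta_1$, with covariate distribution $\eta$ and $\mathrm{TV}(\tilde P_\theta,P_{\theta,\eta})\le2e^{-\ell}$, such that for every $n$ and every unlinked estimator $T$,*

$$\min_{\theta\in\Theta_1}\tilde P_\theta^n(T=\theta)\le e^{C\ell D}\,|\Theta_0|^{-1/2}.$$

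*Proof* Put $\delta=e^{-\ell}$. Let $g_\theta(y|x)$ be (1) with each $x^T\beta_j$ replaced by the nearest point of $[-a,a]$. Since $\theta$ is balanced, this changes the joint law by at most $\delta$ in total variation.

The marginal density $g_\theta(y)$ has the form treated in Lemma 1. Choose $\Theta_1$ within one class, with $|\Theta_1|\ge e^{-C\ell D}|\Theta_0|$. Let $f^*$ be the density proportional to $\max_{\theta\in\Theta_1}g_\theta$. Then $f^*\ge(1-\delta)g_\theta$ for every $\theta\in\Theta_1$. Define $\tilde P_\theta$ by the design $\eta$ and the conditional density

$$(1-\delta)g_\theta(y|x)+\{f^*(y)-(1-\delta)g_\theta(y)\}.$$

The term in braces is nonnegative, has integral $\delta$, and does not depend on $x$. Hence $\mathrm{TV}(\tilde P_\theta,P_{\theta,\eta})\le2\delta$, and every $\tilde P_\theta$ has the same marginals $\eta$ and $f^*$.

We now bound the singular values in Lemma 2. Let $\chi\in L_2(\eta)$ and $\zeta\in L_2(f^*)$ have unit norm, with $\int\chi\,d\eta=0$. The term in braces contributes nothing to $E\chi(X)\zeta(Y)$, so

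$$|E\chi(X)\zeta(Y)|\le(1-\delta)\Big(\int\zeta^2g_\theta\Big)^{1/2}\le(1-\delta)^{1/2}.$$

Thus $\lambda_1^2\le1-\delta$. Moreover,

$$\sum_{i\ge1}\lambda_i^2=(1-\delta)^2\int\frac{\operatorname{Var}_\eta g_\theta(y|X)}{f^*(y)}\,dy\le(1-\delta)\int\sup_xg_\theta(y|x)\,dy\le(1-\delta)(1+a/\gamma).$$

By convexity, $-\log(1-t)\le t\ell/(1-\delta)$ on $[0,1-\delta]$. Lemma 2 therefore gives

$$E_QW_\theta^2\le e^{\ell(1+a/\gamma)}\le e^{C\ell D},$$

where $Q=\eta^n\otimes(f^*)^n$ does not depend on $\theta$.

Permuting the responses does not affect $T$. By the Cauchy–Schwarz inequality,

$$\tilde P_\theta^n(T=\theta)\le\{E_QW_\theta^2\cdot Q(T=\theta)\}^{1/2}.$$

Some $\theta\in\Theta_1$ has $Q(T=\theta)\le1/|\Theta_1|$, and the lemma follows. □

**Lemma 4** *For $0<\delta\le1/2$ there is a finite set $\Theta(\delta)\subset\Theta$ with the following property. Every $\theta\in\Theta$ has a point $\tilde\theta\in\Theta(\delta)$ with the same supports such that*

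$$\|f_\theta(\cdot|x)-f_{\tilde\theta}(\cdot|x)\|_1\le\delta\qquad\text{for all }x\in[-1,1]^p.$$

*Moreover, $\log|\Theta(\delta)|\le C\{dH+d\log(d/\delta)\}$. If $\mathcal B$ is finite, then $\log|\Theta(\delta)|\le C\{dH+\log(1/\delta)\}$.*

*Proof* The normal density is Lipschitz in $L_1$ as a function of its mean and of its scale in $[\gamma_*,\gamma^*]$. There are at most $\{2^d(ep/d)^d\}^J$ choices of supports and signs. Discretize the weights and scales to precision $c\delta$, and the absolute values of the coefficients to precision $c\delta/d$. If $\mathcal B$ is finite, enumerate these absolute values instead. □

**Lemma 5** *Let $\ell\ge\max(\Lambda,\ell_0)$ be an integer, and let $\eta$ be the random design (10). There are constants $c_1,C_1>0$ such that, for all $\theta,\theta'\in\Theta$ with $\mathcal S(\theta)\ne\mathcal S(\theta')$,*

$$\Pr\big\{\|f_{\theta,\eta}-f_{\theta',\eta}\|_1\le e^{-C_1\ell}\big\}\le2e^{-c_1\ell D}.$$

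*Proof* By (4) and (6), $d\le C\ell^4$ and $D\le C\ell^3$. Hence $w\ge e^{-C\ell}$, and fixed powers of $d$ and $\ell$ can be absorbed into $e^{C\ell}$.

*Good probes.* After interchanging $\theta$ and $\theta'$ if necessary, take $S\in\mathcal S(\theta)\setminus\mathcal S(\theta')$. All supports have size $d$, so for each $i\le J$ we can choose $k_i\in S\setminus\operatorname{supp}\beta_i'$. The set

$$I=\{j:\beta_{jk_i}\ne0\text{ for all }i\le J\}$$

is nonempty, since it contains a component with support $S$. Relabel the components of $\theta$ so that $1\in I$ and $\gamma_1=\min_{j\in I}\gamma_j$.

Call a probe *good* if $u^T\beta_1\ge bR/2$ and each $v_i$ agrees with the coordinate vector $e_{k_i}$ on the union of the $2J$ supports. This union has at most $2Jd$ elements, so the condition on each $v_i$ has probability at least $1/(2eJd)$.

For the condition on $u$, divide $\operatorname{supp}\beta_1$ into $m=\min(d,\ell)$ blocks, each of size at least $d/(2m)$. The sum $Z$ of $u_k\beta_{1k}$ over a block is symmetric and satisfies $EZ^2\ge b^2d/(2m)$ and $EZ^4\le3(EZ^2)^2$. The Paley–Zygmund inequality gives

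$$\Pr\{Z\ge(b/2)\sqrt{d/m}\}\ge1/24.$$

Since $R=\sqrt{dm}$, a probe is good with probability at least $24^{-\ell}(2eJd)^{-J}$. By the choice of $N$, the probability that no probe is good is at most $\exp(-e^\ell)$.

Condition on all probes and suppose that one is good. Let $U$ be the first good probe, and condition also on the variables $z_{s,r}$ attached to the other probes. Denote the remaining variables by $z=(z_1,\dots,z_M)$. Then

$$G_z:=f_{\theta,\eta}-f_{\theta',\eta}=G_0+w\sum_{r=1}^Mz_rg_r,\qquad g_r=\int\{f_\theta(\cdot|x)-f_{\theta'}(\cdot|x)\}\,d\nu_{U,r}(x),$$

where $G_0$ is fixed. Because $v_i^T\beta_i'=0$, every component of $\theta'$ vanishes from $\hat g_r$. So does every component of $\theta$ outside $I$. Therefore

$$\hat g_r(t)=\sum_{j\in I}\alpha_je^{-\gamma_j^2t^2/2}\,\psi_r(t\,u^T\beta_j)\prod_{i=1}^J\sin^2(t\beta_{jk_i}/\ell).\tag{11}$$

We claim that, for $0<\delta\le1$,

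$$\Pr\{\|G_z\|_1\le\delta\}\le\big(e^{C\ell}\sqrt\delta/w\big)^{cD}.\tag{12}$$

We may assume that the quantity in parentheses is at most one.

*The case $d\ge\sqrt\ell$.* Here $R\ge\sqrt\ell$, so $M\le2D\le3R\sqrt\ell$. For $r\le M$, put $t_r=4\pi r/(u^T\beta_1)$. Then

$$\frac{4\pi}{Bd}\le t_r\le\frac{24\pi\sqrt\ell}{b}.$$

In particular, $t_rB/\ell\le1$ for $\ell\ge\ell_0$, and

$$E_r:=e^{-\gamma_1^2t_r^2/2}(t_r/\ell)^{2J}\ge e^{-C\ell}.$$

By (11), the matrix $V_{rr'}=\hat g_{r'}(t_r)$ has nonnegative entries. We have $\psi_r(4\pi r)=1/2$, and the identity $\sum_{r\in\mathbb Z}F(t-4\pi r)=1$ gives $\sum_r\psi_r\le1/2$. Using $x/2\le\sin x\le x$ on $[0,1]$ and the minimality of $\gamma_1$, we obtain

$$V_{rr}\ge\tfrac12\alpha_*(b/2)^{2J}E_r,\qquad\sum_{r'}V_{rr'}\le\tfrac12B^{2J}E_r\le\Gamma V_{rr},$$

where $\Gamma=(2B/b)^{2J}/\alpha_*$.

Retain each index independently with probability $1/(4\Gamma)$. Given that $r$ is retained, Markov's inequality shows that, with probability at least $1/2$, the sum of $V_{rr'}$ over the other retained indices is at most $V_{rr}/2$. Discard the indices for which this fails. It follows that there is a set $\mathcal R$, depending only on $V$, with $|\mathcal R|\ge M/(8\Gamma)$ and

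$$\sum_{r'\in\mathcal R\setminus\{r\}}V_{rr'}\le V_{rr}/2\qquad(r\in\mathcal R).$$

Suppose that $z$ and $z'$ agree outside $\mathcal R$, and choose $r\in\mathcal R$ to maximize $|z_r-z_r'|$. Then

$$\|G_z-G_{z'}\|_1\ge|\hat G_z(t_r)-\hat G_{z'}(t_r)|\ge\tfrac12wV_{rr}\|z-z'\|_\infty\ge we^{-C\ell}\|z-z'\|_\infty.$$

Given the coordinates outside $\mathcal R$, the event $\|G_z\|_1\le\delta$ thus confines the others to a cube of side $2e^{C\ell}\delta/w$. This proves (12) in the first case.

*The case $d<\sqrt\ell$.* Here $R=d$ and $M\le2D\le3\ell$. By (11), $\hat g_r$ vanishes at zero to order $2J+2r$. Its leading Taylor coefficient is

$$\sigma_r=\sum_{j\in I}\alpha_j\Big(\frac{u^T\beta_j}{4M}\Big)^{2r}\prod_{i=1}^J\Big(\frac{\beta_{jk_i}}\ell\Big)^2\ge\alpha_*\Big(\frac b\ell\Big)^{2J}\Big(\frac{bd}{8M}\Big)^{2r}.$$

Let $\xi_r(z)$ be the coefficient of $t^q$ in $\hat G_z(t)$, where $q=2J+2r$. It is real, and it equals $w\sigma_rz_r$ plus a function of $z_1,\dots,z_{r-1}$.

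Under any design and any parameter in $\Theta$,

$$(E|Y|^{2q})^{1/(2q)}\le Bd+\gamma^*\sqrt{2q}\le C\sqrt\ell.$$

Since $|G_z|\le f_{\theta,\eta}+f_{\theta',\eta}$, the Cauchy–Schwarz inequality shows that $\|G_z\|_1\le\delta$ implies

$$|\xi_r(z)|\le\frac1{q!}\int|y|^q|G_z(y)|\,dy\le\frac{\sqrt{2\delta}\,(C\sqrt\ell)^q}{q!}.$$

Using $q!\ge(2r/e)^{2r}$ and $r\le3\ell$, we find

$$\frac{|\xi_r(z)|}{\sigma_r}\le\sqrt\delta\,e^{C\ell}\Big(\frac{\sqrt\ell}d\Big)^{2r}\Big(\frac Mr\Big)^{2r}\le\sqrt\delta\,e^{C\ell}.$$

The last step uses $(\sqrt\ell/d)^{2r}\le(1+\sqrt\ell/d)^{4D}=e^{4\ell}$ and $(M/r)^r\le e^M$. Each $z_r$ must therefore lie in an interval of length $2e^{C\ell}\sqrt\delta/w$ determined by $z_1,\dots,z_{r-1}$. Successive conditioning proves (12) in the second case.

Finally, take $\delta=e^{-C_1\ell}$, with $C_1$ so large that $e^{C\ell}\sqrt\delta/w\le e^{-\ell}$. The probability in the lemma is then at most $e^{-c\ell D}+\exp(-e^\ell)$. Since $\ell D\le C\ell^4$, the lemma follows for $\ell\ge\ell_0$. □

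*Proof of Theorems 1 and 5(i)* Let $\ell=4c\Lambda$, where $c\le1/16$ is chosen below. By (6), $\ell\ge\ell_0$ and $d\le e^\ell$ for $p\ge p_0$.

Take $\alpha_j=1/J$ and $\gamma_j=\gamma_*$, and give all nonzero coefficients absolute value $b$. Fix disjoint supports for $\beta_2,\dots,\beta_J$. Let $\operatorname{supp}\beta_1$ range over the $d$-subsets of the remaining $p'\ge\max(2d,p/2)$ coordinates. For each choice, select signs that make the parameter balanced.

This gives a set $\Theta_0$ on which $\mathcal S$ is injective, with

$$|\Theta_0|\ge(p'/d)^d\ge(p/d)^{d/2}=e^{dH/2}.$$

By (4) and (5), $\ell D(\ell)\le(4c)^{3/2}dH$. For small $c$, Lemma 3 shows that every unlinked procedure has, at some $\theta\in\Theta_1$,

$$\tilde P^n_\theta\{\hat{\mathcal S}=\mathcal S(\theta)\}\le e^{-dH/8}\le e^{-\Lambda/8}.$$

If $\varepsilon\ge e^{-c\Lambda}$ and $p\ge p_0$, then $\varepsilon\ge2e^{-\ell}$, so $\tilde P_\theta\in\mathcal P_\varepsilon(\theta,\eta)$. This proves Theorem 5(i).

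If $n\le e^{c\Lambda}$, then $\mathrm{TV}(\tilde P^n_\theta,P^n_{\theta,\eta})\le2ne^{-\ell}\le2e^{-3c\Lambda}$. The success probability under $P^n_{\theta,\eta}$ is therefore at most $e^{-\Lambda/8}+2e^{-3c\Lambda}$. This is at most $e^{-c\Lambda}$ for $p\ge p_0$, which proves Theorem 1. □

*Proof of Theorem 2* Let $\ell=\lceil A\bar\Lambda\rceil$ for a large constant $A$, and put $\delta=e^{-C_1\ell}$. By Lemma 4, $\log|\Theta(\delta/4)|$ is at most $C(dH+d\ell)$ in general, and at most $C(dH+\ell)$ if $\mathcal B$ is finite. Here $C$ does not depend on $A$.

By (4) and (5), $\ell D\ge A^{3/2}dH$. If $\mathcal B$ is infinite, then $\ell\ge A\sqrt d$, so

$$D\ge\min(d\sqrt\ell,\ \ell\sqrt d)\ge\sqrt A\,d.$$

If $\mathcal B$ is finite, then $D\ge\sqrt\ell\ge\sqrt A$. In either case, we can fix $A$ so that

$$2\,|\Theta(\delta/4)|^2e^{-c_1\ell D}<1.$$

By Lemma 5 and a union bound, some realization of (10) separates every pair in $\Theta(\delta/4)$ with different values of $\mathcal S$ by more than $\delta$ in $L_1$. By Lemma 4, it separates every such pair in $\Theta$ by at least $\delta/2$. This is (7). □

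*Proof of Theorems 3 and 5(ii)* Theorem 3 is the case $\varepsilon=0$. Let $\theta$ be the true parameter, let $\omega\le1$ be the right-hand side of (7), and put

$$\Delta=\sup_{\vartheta\in\Theta}\|f_{\vartheta,n}-f_{\vartheta,\eta}\|_1+\|\hat f_n-f_{\theta,\eta}\|_1.$$

Any two densities satisfy $\|f^{1/2}-g^{1/2}\|^2\le\|f-g\|_1\le2\|f^{1/2}-g^{1/2}\|$. The definition (8) therefore gives

$$\|f_{\hat\theta,n}-\hat f_n\|_1\le2\sqrt\Delta,\qquad\|f_{\hat\theta,\eta}-f_{\theta,\eta}\|_1\le\Delta+2\sqrt\Delta.$$

By (7), a selection error implies $\Delta\ge\omega^2/9$.

Couple the data with an uncontaminated sample so that each pair differs with probability at most $\varepsilon$. Changing one pair changes $\hat f_n$ and each $f_{\vartheta,n}$ by at most $2/n$ in $L_1$. Contamination thus adds at most $4\varepsilon$ to $E\Delta$.

For the uncontaminated sample,

$$\operatorname{Var}f_{\vartheta,n}(y)\le Cf_{\vartheta,\eta}(y)/n,\qquad\operatorname{Var}\hat f_n(y)\le CE\hat f_n(y)/(nh_n).$$

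A density $g$ with second moment at most $Cd^2$ satisfies $\int g^{1/2}\le C\sqrt d$, by the Cauchy–Schwarz inequality. The $L_1$ bias of $\hat f_n$ is at most $Ch_n$, since $\|f_{\theta,\eta}'\|_1\le1/\gamma_*$. Hence

$$E\|\hat f_n-f_{\theta,\eta}\|_1\le C\sqrt d\,n^{-3/10},\qquad E\|f_{\vartheta,n}-f_{\vartheta,\eta}\|_1\le C\sqrt{d/n}.$$

By the bounded differences inequality, $\|f_{\vartheta,n}-f_{\vartheta,\eta}\|_1$ is sub-Gaussian about its mean with variance proxy $1/n$. Using the net of Lemma 4, its expected supremum over $\Theta$ is at most

$$C\sqrt{d/n}+\{2\log|\Theta(1/n)|/n\}^{1/2}+2/n.$$

Since $\log n\ge\Lambda$, (6) bounds $d$ and $\log|\Theta(1/n)|$ by $C(\log n)^6$. Therefore $E\Delta\le4\varepsilon+Cn^{-1/4}$.

By Markov's inequality, the error probability is at most $9\omega^{-2}(4\varepsilon+Cn^{-1/4})$. This is at most $e^{-\bar\Lambda}$ when the constant in the statements is large enough. □

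*Proof of Corollary 1* By (4) and (5), $H\ge C\Psi$ implies $\Lambda\ge\sqrt C\,L$ for $C\ge1$. Part (ii) follows from Theorem 1.

Likewise, $H\le c\Psi$ implies $\Lambda\le\sqrt c\,L$ for $c\le1$. If $\mathcal B$ is finite, part (i) follows from Theorem 3. Otherwise, (6) gives $d\le CL^4$, so $H\ge\kappa L/2$ for large $n$. Then (6) also gives

$$\sqrt d\le C\Lambda^2/(\kappa L)\le C\Lambda/\kappa.$$

Thus $\bar\Lambda\le C_\kappa\sqrt c\,L$, and Theorem 3 applies when $c$ is small. □

*Proof of Theorem 4* Put $\ell=2\log(nd)$. Take $\alpha_j=1/J$ and $\gamma_j=\gamma_*$, and fix the absolute values of the coefficients in $\beta_2,\dots,\beta_J$. Let the absolute values of the nonzero entries of $\beta_1$ range over a grid in $[b,B]$ with spacing $3n^{-\kappa}$. Choose signs that make each parameter balanced.

For large $n$, this gives $\Theta_0\subset\Theta'$ with $|\Theta_0|\ge n^{\kappa d/2}$. An estimate within $n^{-\kappa}$ of $\beta_1$ identifies the member of $\Theta_0$.

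By (4), the exponent in Lemma 3 satisfies

$$C\ell D\le C\sqrt d\,\{(\log n)^2+(\log d)^2\}\le(\kappa/8)\,d\log n$$

when $C_\kappa$ is large. Hence, at some $\theta\in\Theta_1$, the success probability under $P^n_{\theta,\eta}$ is at most

$$n^{-\kappa d/8}+2ne^{-\ell}\le3/n.\qquad\square$$
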